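# Optimal control of anisotropic Allen–Cahn equations without regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the optimal control of an Allen–Cahn equation whose anisotropy has no second derivative at the origin. Blank and Meisinger obtained Fréchet differentiability and first order conditions after smoothing the anisotropy and discretizing in time. We show that at stationary points neither modification is needed. The reduced cost functional of the original problem is nonsmooth, but it is strictly Fréchet differentiable at every Clarke stationary point, hence at every local minimizer, and the classical optimality system holds there. For homogeneous anisotropies we also determine exactly where the cost functional and the control-to-state operator are differentiable. Next, we prove that bounded sequences of stationary points of the regularized time discrete problems have subsequences converging strongly to solutions of this system, and we derive rates for the optimal values. Finally, the results are applied to the anisotropies of Barrett, Garcke and Nürnberg.

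## 1 Introduction

This paper derives first order conditions for the control of anisotropic phase field models, such as those used for crystal growth. The state follows the forced gradient flow $\varepsilon\partial_ty+\mathcal E'(y)=u$ of the Ginzburg–Landau energy
$$\mathcal E(y)=\int_\Omega \varepsilon A(\nabla y)+\varepsilon^{-1}\psi(y)\,dx,$$
and the control cost has the weight $\lambda/(2\varepsilon)>0$. We keep $\varepsilon$ fixed. Passing from $(u,\psi,\lambda)$ to $(u/\varepsilon,\psi/\varepsilon^2,\lambda\varepsilon)$, we may then assume $\varepsilon=1$.

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain, $Q=(0,T)\times\Omega$, $V=H^1(\Omega)$ and $H=L^2(\Omega)$, the latter with norm $\|\cdot\|$. For $y_0\in V$ and $y_\Omega\in H$ the problem is
$$\min J(y,u)=\tfrac12\|y(T)-y_\Omega\|^2+\tfrac\lambda2\|u\|_{L^2(Q)}^2\tag{1.1}$$
subject to
$$\partial_ty-\operatorname{div}A'(\nabla y)+\psi'(y)=u,\qquad y(0)=y_0.\tag{1.2}$$
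Equations are understood in $V'$, with $\langle-\operatorname{div}F,\varphi\rangle=\int_\Omega F\cdot\nabla\varphi$. We write $\langle\cdot,\cdot\rangle_Q$ for the time integral of this pairing, abbreviate $L^r(B)=L^r(0,T;B)$, and set
$$W=L^2(V)\cap H^1(V'),\qquad X=L^\infty(H)\cap L^2(V).$$

We also use the implicit time discretization of [2, 3]. Let $0=t_0<\dots<t_N=T$, $I_i=(t_{i-1},t_i]$, $\tau_i=|I_i|$ and $\tau=\max_i\tau_i$. The spaces $U_\tau$, $Y_\tau$, $Y_\tau'$ consist of the functions with a constant value $z_i$ in $H$, $V$, $V'$, respectively, on each $I_i$. The scheme replaces $\partial_t$ in (1.2) by $\partial_\tau z|_{I_i}=(z_i-z_{i-1})/\tau_i$, where $z_0=z(0)$. The value $\tau=0$ stands for continuous time, with $\partial_0=\partial_t$, $U_0=L^2(Q)$, $Y_0=L^2(V)$ and $Y_0'=L^2(V')$. The control-to-state operator is $S_\tau$, the reduced cost functional is $j_\tau(u)=J(S_\tau(u),u)$, and $S=S_0$, $j=j_0$.

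In applications $A=\frac12\gamma^2$, where $\gamma\in C^2(\mathbb R^d\setminus\{0\})$ is positively 1-homogeneous. Then $A''(0)$ exists only if $A$ is quadratic, so the linearization of (1.2) is undefined in the pure phases. Blank and Meisinger [3, Theorem 2.4, Corollary 2.5] prove Fréchet differentiability and first order conditions for $\tau>0$ and $A\in C^2(\mathbb R^d)$. They relate this to the original problem through subsequential convergence of global minimizers [3, Theorem 3.3]. See also the thesis [13], whose full text we have not consulted.

Our main result, Theorem 3.3, concerns (1.1)–(1.2) itself. It states that $j$ is Fréchet differentiable at every Clarke stationary point, and that these points are exactly the controls for which some $p\in W$ satisfies
$$\begin{gathered}-\partial_tp-\operatorname{div}(A''(\nabla y)\nabla p)+\psi''(y)p=0,\qquad p(T)=y(T)-y_\Omega,\\ \lambda u+p=0,\qquad \nabla p=0\ \text{ a.e. on }\{\nabla y=0\}.\end{gathered}\tag{1.3}$$
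By the last relation, no value of $A''(0)$ is needed. Nothing is assumed about the critical set $\{\nabla y=0\}$.

For quasilinear parabolic equations with differentiable coefficients, Gâteaux differentiability goes back to [7]. Elliptic problems with a singularity at $\nabla y=0$ are treated by regularization in [5, 6, 12]. For singular equations of $p$-Laplace type the last relation in (1.3) is known, but there it is forced by the blow-up of the linearized coefficients, which are bounded here. Strong stationarity for a stationary problem with a nonsmooth gradient term is derived in [9].

The closest phenomenon occurs in [8]. For a coefficient $a(y)$ with countably many kinks, C-stationarity and strong stationarity coincide, because gradients vanish on level sets. We use the same locality principle for higher derivatives of the state. Its first step was used for the $p$-Laplacian in [11].

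The following assumptions are in force throughout.

**Assumptions 1.1.**

a. $A\in C^1(\mathbb R^d)\cap C^2(\mathbb R^d\setminus\{0\})$, $A(0)=0$, $A'(0)=0$, and $\alpha I\le A''(\xi)\le\beta I$ for $\xi\ne0$, where $\alpha>0$.

b. $\psi\in C^2(\mathbb R)$ is bounded below, $\psi''\ge-C_\psi$ with $C_\psi\ge0$, and $\psi'':V\to L^q(\Omega)$ is continuous for some finite $q>\max\{d/2,1\}$. The step sizes satisfy $\tau\le\tau_*$, where $\tau_*C_\psi<1$.

c. The regularizations $A_\delta$, $0\le\delta\le1$, with $A_0=A$, satisfy a. with the same $\alpha,\beta$. Moreover $|A_\delta'-A'|\le\eta(\delta)$. As $\delta\to0$, we have $\eta(\delta)\to0=\eta(0)$ and $A_\delta''\to A''$ locally uniformly on $\mathbb R^d\setminus\{0\}$.

Parts a. and b. contain the setting of [3, Section 2]. They also cover every $A=\frac12\gamma^2$ as above with strongly monotone $A'$, even or not, and the double-well potential for $d\le3$. Part c. only matters for approximation, and $A_\delta=A$ is allowed. We write $\mathcal E_\delta$, $S_{\tau,\delta}$, $j_{\tau,\delta}$ for the regularized objects. As in [3], there are no control constraints, and the proof of Theorem 3.3 uses this.

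The paper proceeds as follows. Section 2 characterizes the points of differentiability of $S_\tau$ and $j_\tau$ for all $\tau\ge0$. Section 3 contains the main result and its time discrete counterpart. In Section 4 we prove convergence of stationary points and rates for the optimal values. Section 5 treats the anisotropies of [1].

## 2 Fréchet differentiability of the reduced cost functional

We begin with the state equation. By the Sobolev embedding,
$$\|bz\|_{V'}\le C\|b\|_{L^q(\Omega)}\|z\|_V.\tag{2.1}$$
Hence $\mathcal E\in C^1(V)$, and
$$\mathcal E(w)\ge\mathcal E(v)+\langle\mathcal E'(v),w-v\rangle+\tfrac\alpha2\|\nabla(w-v)\|^2-\tfrac{C_\psi}2\|w-v\|^2.\tag{2.2}$$
Thus (1.2) is a Lipschitz perturbation of the gradient flow of a convex lower semicontinuous functional on $H$ with domain $V$. By [4, Theorem 3.6, Proposition 3.12, Lemma 3.3], it has a unique solution $y\in H^1(H)\cap L^\infty(V)$, and the chain rule holds for $\mathcal E(y)$. For $\tau>0$, each step is a strongly convex minimization problem. In both cases
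$$\mathcal E(y(t))+\big(1-\tfrac{C_\psi\tau}2\big)\int_0^t\|\partial_\tau y\|^2\le\mathcal E(y_0)+\int_0^t(u,\partial_\tau y).\tag{2.3}$$
For $\tau=0$ this holds with equality for all $t$. For $\tau>0$ it holds at the nodes, by (2.2) with $v=y_i$ and $w=y_{i-1}$. Testing the difference of two equations and using Gronwall's lemma gives, as in [2],
$$\|S_\tau(u^1)-S_\tau(u^2)\|_X\le C\|u^1-u^2\|_{L^2(V')}.\tag{2.4}$$

We denote the piecewise affine interpolant by $\hat z(t)=z(0)+\int_0^t\partial_\tau z$. It satisfies $\|\hat z-z\|_{L^2(B)}\le\tau\|\partial_\tau z\|_{L^2(B)}$ for $B=V,H,V'$.

**Lemma 2.1.** *Let $\tau_n,\delta_n\ge0$ tend to zero, let $u_n\in U_{\tau_n}$ be bounded in $L^2(Q)$, and set $y_n=S_{\tau_n,\delta_n}(u_n)$. Then $y_n$ is bounded in $L^\infty(V)$, and*
$$\|y_n-S(u_n)\|_X\le C\big(\sqrt{\tau_n}+\eta(\delta_n)\big).\tag{2.5}$$
*If $u_n\to u$ in $L^2(Q)$, then $y=S(u)\in C([0,T];V)$ and $y_n(t)\to y(t)$ in $V$, uniformly in $t$.*

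Here and below, $\tau_n$ is the maximal step of the $n$-th partition.

*Proof.* By (2.3), $y_n$ is bounded in $L^\infty(V)$, and $\hat y_n$ and $S(u_n)$ are bounded in $H^1(H)$. In particular $\|\hat y_n-y_n\|_{L^\infty(H)}\le C\sqrt{\tau_n}$. Set $e=y_n-S(u_n)$ and $\hat e=\hat y_n-S(u_n)$. Testing the difference of the equations with $e$ gives
$$\tfrac12\tfrac d{dt}\|\hat e\|^2+\alpha\|\nabla e\|^2\le C_\psi\|e\|^2+C\eta(\delta_n)\|\nabla e\|+\|\partial_t\hat e\|\,\|e-\hat e\|.$$
The integral of the last term is $O(\tau_n)$, so Gronwall's lemma yields (2.5).

Let $u_n\to u$. By (2.4) and (2.5), $y_n\to y$ uniformly in $H$, and so $\partial_{\tau_n}y_n\rightharpoonup\partial_ty$ in $L^2(Q)$. Let $s_n\to t$. If $\tau_n>0$, we move $s_n$ to the right endpoint of its interval, which does not change $y_n(s_n)$. We have $y_n(s_n)\to y(t)$ strongly in $H$ and weakly in $V$. Also, $\mathcal E_{\delta_n}\to\mathcal E$ uniformly on bounded subsets of $V$. Therefore (2.3) and weak lower semicontinuity give
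$$\limsup_n\mathcal E(y_n(s_n))\le\mathcal E(y_0)+\int_0^t\big((u,\partial_ty)-\|\partial_ty\|^2\big)=\mathcal E(y(t)).$$
By (2.2), $y_n(s_n)\to y(t)$ in $V$. For the constant sequence $y_n=y$ this proves continuity of $y$. For a general sequence it then proves uniform convergence. ∎

We turn to linear equations. A pair $(M,b)$ is called *admissible* if $M$ is a measurable symmetric matrix field with $\alpha I\le M\le\beta I$, and $b\in L^\infty(L^q(\Omega))$ satisfies $b\ge-C_\psi$. For $\tau>0$, both must be constant in time on each $I_i$. Set
$$Lz=\partial_\tau z-\operatorname{div}(M\nabla z)+bz,\qquad L^*p=-\partial_\tau^+p-\operatorname{div}(M\nabla p)+bp.$$
Here $\partial_0^+=\partial_t$ and $\partial^+_\tau p|_{I_i}=(p_{i+1}-p_i)/\tau_i$. The *final value* of $p$ is $p(T)$ if $\tau=0$ and $p_{N+1}$ if $\tau>0$.

Let $f\in Y_\tau'$ and $g\in H$. By standard linear theory, $Lz=f$ with initial value $g$ and $L^*p=f$ with final value $g$ are uniquely solvable, in $W$ if $\tau=0$ and in $Y_\tau$ otherwise. The solutions satisfy
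$$\|z\|_X+\|p\|_X\le C\big(\|f\|_{L^2(V')}+\|g\|\big),\tag{2.6}$$
where $C$ depends only on $\alpha,C_\psi,T,\tau_*$. Let $W_\tau$ be the solution space with zero initial value, so that $L:W_\tau\to Y_\tau'$ is bijective. Integration or summation by parts gives
$$\langle Lz,p\rangle_Q=\langle L^*p,z\rangle_Q+(g,z(T))\qquad\text{for } z\in W_\tau,\tag{2.7}$$
where $g$ is the final value of $p$.

We define $A''(0)$ to be any accumulation point of $A''(\xi)$ as $\xi\to0$, and likewise $A_\delta''(0)$. For $u\in U_\tau$ we use the notation
$$y=S_\tau(u),\quad Z=\{\nabla y=0\}\subset Q,\quad M=A''(\nabla y),\quad b=\psi''(y),\quad g=y(T)-y_\Omega.$$
From now on $L$ and $L^*$ have these coefficients. The *adjoint state* $p$ solves $L^*p=0$ with final value $g$. We also need the subspace
$$\mathcal N=\{\zeta\in\mathbb R^d:\ \xi\mapsto A''(\xi)\zeta\text{ is continuous at }0\}.$$

Differences of states are handled through the *secant coefficients* of two functions $y^1,y^2$,
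$$\tilde M=\int_0^1A''\big((1-s)\nabla y^1+s\nabla y^2\big)\,ds,\qquad\tilde b=\int_0^1\psi''\big((1-s)y^1+sy^2\big)\,ds.$$
They are admissible when $y^1,y^2$ have relatively compact range in $V$, as states do. A nondegenerate segment meets the origin at most once, so
$$\mathcal E'(y^2)-\mathcal E'(y^1)=-\operatorname{div}\big(\tilde M\nabla(y^2-y^1)\big)+\tilde b(y^2-y^1).$$

For $y^k=S_\tau(u^k)$, $k=1,2$, this means $\tilde L(y^2-y^1)=u^2-u^1$. Let $\tilde p$ solve $\tilde L^*\tilde p=0$ with final value $\frac12(y^1+y^2)(T)-y_\Omega$. This is an *averaged adjoint*, a device used for instance in [15]. By (2.7),
$$j_\tau(u^2)-j_\tau(u^1)=\big\langle\tilde p+\tfrac\lambda2(u^1+u^2),\,u^2-u^1\big\rangle_Q.\tag{2.8}$$
In particular $j_\tau$ is locally Lipschitz continuous.

**Lemma 2.2.** *Let $y=S_\tau(u)$, let $y_n^1,y_n^2\to y$ in $L^\infty(V)$, and let $(M_n,b_n)$ be their secant coefficients. Then $b_n\to b$ in $L^\infty(L^q(\Omega))$. Moreover, $M_nF\to MF$ in $L^2(Q)^d$ for every $F\in L^2(Q)^d$ with $F\in\mathcal N$ a.e. on $Z$. If $M_n$ is formed with $A_{\delta_n}$, where $\delta_n\to0$, the same holds provided $F=0$ a.e. on $Z$.*

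*Proof.* The first claim follows from Assumption 1.1.b, since the range of $y$ is compact in $V$. Along subsequences the gradients converge a.e. For a.e. $(t,x)$, the map $\xi\mapsto A''(\xi)F(t,x)$ is continuous at $\nabla y(t,x)$. Dominated convergence gives the second claim. For the third, use in addition Assumption 1.1.c on $Q\setminus Z$. ∎

Recall that a map $\Phi$ is *strictly differentiable* at $u$ if
$$\Phi(u^2)-\Phi(u^1)-\Phi'(u)(u^2-u^1)=o(\|u^2-u^1\|)\qquad\text{as }u^1,u^2\to u,$$
with $\Phi'(u)$ bounded and linear. This implies Fréchet differentiability.

**Theorem 2.3.** *Let $\tau\ge0$ and $u\in U_\tau$.*

1. *If $\nabla p\in\mathcal N$ a.e. on $Z$, then $j_\tau$ is strictly differentiable at $u$, and $\nabla j_\tau(u)=\lambda u+p$.*
2. *If $A\in C^2(\mathbb R^d)$ or $|Z|=0$, then $S_\tau:U_\tau\to X$ is strictly differentiable at $u$, and $S_\tau'(u)=L^{-1}$.*

*Proof.* Let $u_n^1,u_n^2\to u$. The states $y_n^1,y_n^2$ converge to $y$ in $L^\infty(V)$, by Lemma 2.1 if $\tau=0$ and by (2.4) if $\tau>0$. Let $L_n$ be the operator with their secant coefficients.

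1. The averaged adjoints $\tilde p_n$ satisfy
$$L_n^*(\tilde p_n-p)=\operatorname{div}((M_n-M)\nabla p)-(b_n-b)p.$$
The right-hand side tends to zero in $L^2(V')$ by Lemma 2.2 and (2.1). The final value of $\tilde p_n-p$ tends to zero in $H$. So $\tilde p_n\to p$ by (2.6), and (2.8) gives the claim.

2. First, $L^{-1}:U_\tau\to L^2(V)$ is compact. Indeed, if $v_n\rightharpoonup0$, then $z_n=L^{-1}v_n\to0$ in $L^2(Q)$ by the Aubin–Lions or Rellich theorem. Hence
$$\alpha\|\nabla z_n\|_{L^2(Q)}^2\le C_\psi\|z_n\|_{L^2(Q)}^2+\langle v_n,z_n\rangle_Q\to0.$$
By Lemma 2.2, the uniformly bounded operators $L-L_n:L^2(V)\to L^2(V')$ tend to zero pointwise. Thus $(L-L_n)L^{-1}\to0$ in the operator norm from $U_\tau$ to $L^2(V')$. The remainder $r_n=y_n^2-y_n^1-L^{-1}(u_n^2-u_n^1)$ solves
$$L_nr_n=(L-L_n)L^{-1}(u_n^2-u_n^1),$$
and (2.6) concludes the proof. ∎

For $A\in C^2(\mathbb R^d)$ we have $\mathcal N=\mathbb R^d$, so this recovers [3, Theorem 2.4] and extends it to $\tau=0$.

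Now let $A$ be positively 2-homogeneous. Then $\zeta\in\mathcal N$ if and only if $\xi\mapsto A'(\xi)\cdot\zeta$ is linear, in which case it equals $\xi\cdot A''(0)\zeta$. For such $A$ the conditions of Theorem 2.3 are also necessary.

**Theorem 2.4.** *Let $A$ be positively 2-homogeneous, $\tau\ge0$ and $u\in U_\tau$. Then $S_\tau$ and $j_\tau$ are directionally differentiable at $u$. Furthermore:*

1. *If $j_\tau$ is Gâteaux differentiable at $u$, then $\nabla p\in\mathcal N$ a.e. on $Z$.*
2. *If $S_\tau$ is Gâteaux differentiable at $u$, then $A$ is quadratic or $|Z|=0$.*

*Proof.* Set $a(\xi)=M\xi$ on $Q\setminus Z$ and $a(\xi)=A'(\xi)$ on $Z$, and define
$$\mathcal L(z)=\partial_\tau z-\operatorname{div}a(\nabla z)+bz.$$
The field $a$ is Lipschitz continuous and strongly monotone in $\xi$. So $\mathcal L:W_\tau\to Y_\tau'$ is bijective by the existence theorems for monotone, hemicontinuous, coercive operators [16, Theorems 26.A, 30.A]. For $\tau=0$ one first substitutes $z=e^{\kappa t}\tilde z$ with $\kappa>C_\psi$. By (2.6), $\mathcal L^{-1}$ is Lipschitz continuous into $X$.

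For $v\in U_\tau$ and $s>0$, put
$$z=\mathcal L^{-1}v,\qquad z_s=\frac{S_\tau(u+sv)-y}s,\qquad a_s(\xi)=\frac{A'(\nabla y+s\xi)-A'(\nabla y)}s.$$
Let $b_s$ be the scalar secant coefficient of $y$ and $y+sz_s$, and $M_s$ the secant matrix of $y+sz$ and $y+sz_s$. Then $z_s-z$ solves the linear equation with coefficients $(M_s,b_s)$ and right-hand side
$$\operatorname{div}\big(a_s(\nabla z)-a(\nabla z)\big)-(b_s-b)z.$$
This tends to zero in $L^2(V')$ as $s\downarrow0$, by dominated convergence and Lemma 2.2. Hence
$$S_\tau'(u;v)=\mathcal L^{-1}v,\qquad j_\tau'(u;v)=\big(g,(\mathcal L^{-1}v)(T)\big)+\lambda\langle u,v\rangle_Q.\tag{2.9}$$

1. The map $v\mapsto(g,(\mathcal L^{-1}v)(T))$ is continuous on $Y_\tau'$ and linear on the dense subspace $U_\tau$. So there is $\bar p\in Y_\tau$ with
$$(g,z(T))=\langle\mathcal L(z),\bar p\rangle_Q\qquad\text{for all }z\in W_\tau.\tag{2.10}$$
It follows that $\ell(z)=\int_ZA'(\nabla z)\cdot\nabla\bar p$ is linear on $W_\tau$. By density it is a bounded linear functional on $Y_\tau$, and therefore weakly continuous.

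Let $I$ be a time interval, one of the $I_i$ if $\tau>0$. Let $\varphi\in C_c^\infty(\Omega)$, let $\xi,\zeta\in\mathbb R^d$ with $\zeta\ne0$, and let $\sigma(s)=\operatorname{dist}(s,2\mathbb Z)$. The functions
$$z_n=1_I(t)\big(\xi\cdot x+\tfrac1n\varphi(x)\sigma(n\zeta\cdot x)\big)$$
converge weakly to $1_I(t)\,\xi\cdot x$ in $Y_\tau$. The indicator functions of $\{\sigma'(n\zeta\cdot x)=\pm1\}$ converge weakly-∗ to $\frac12$. Weak continuity of $\ell$ thus gives
$$\int_{Z\cap(I\times\Omega)}\big(A'(\xi+\varphi\zeta)+A'(\xi-\varphi\zeta)-2A'(\xi)\big)\cdot\nabla\bar p=0.$$
Letting $\varphi$ tend to indicator functions of open sets, we find that a.e. on $Z$
$$\big(A'(\xi+\zeta)+A'(\xi-\zeta)-2A'(\xi)\big)\cdot\nabla\bar p=0\qquad\text{for all }\xi,\zeta\in\mathbb Q^d.$$
By continuity, $\xi\mapsto A'(\xi)\cdot\nabla\bar p$ is linear there, that is, $\nabla\bar p\in\mathcal N$. We may therefore replace $\mathcal L$ by $L$ in (2.10). Comparison with (2.7) and surjectivity of $L$ give $\bar p=p$.

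2. By (2.9) and density, $\mathcal L$ is linear. So $z\mapsto\int_ZA'(\nabla z)\cdot\nabla\varphi$ is linear on $Y_\tau$ for each $\varphi\in Y_\tau$. Choosing $z=\xi\cdot x$ and $\varphi=\zeta\cdot x$ shows that $|Z|A'(\xi)$ is linear in $\xi$. ∎

**Remark 2.5.** The nonsmoothness does occur. Let $A$ be homogeneous with $\mathcal N=\{0\}$ (see Section 5), let $\psi$ be the double-well potential, and let $y_0\equiv1$. For $u=0$ we have $y\equiv1$ and $Z=Q$. If $y_\Omega$ is not constant, then $\nabla p\not\equiv0$, so $j$ is not Gâteaux differentiable at $0$. If $y_\Omega\equiv1$, then $0$ is the global minimizer, and $S$ is not Gâteaux differentiable there.

## 3 First order conditions for the unregularized problem

We now show that the condition of Theorem 2.3.1 holds automatically at stationary points. We repeatedly use that the weak derivatives of a Sobolev function vanish a.e. on its zero set [10, Lemma 7.7].

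**Lemma 3.1.** *Let $w\in V$ and $\mathcal E'(w)=f\in V$. Then $\nabla f=0$ a.e. on $\{\nabla w=0\}$.*

*Proof.* The function $h(s)=\psi'(s)-\psi'(0)+C_\psi s$ is nondecreasing, and $h(0)=0$. Let $w_k=\max\{-k,\min\{w,k\}\}$, and test the equation with $h(w_k)\in V$. The gradient term is nonnegative and $h(w)h(w_k)\ge h(w_k)^2$, so
$$\|h(w_k)\|\le\|f-\psi'(0)+C_\psi w\|.$$
Hence $\psi'(w)\in H$, and $-\operatorname{div}A'(\nabla w)=f-\psi'(w)\in H$.

Since $A'$ is Lipschitz continuous and strongly monotone, the standard interior difference quotient estimate gives $w\in H^2_{\rm loc}(\Omega)$. Thus $A'(\nabla w)\in H^1_{\rm loc}(\Omega)^d$. This field vanishes on $\{\nabla w=0\}$, so its divergence vanishes a.e. there.

Consequently $f-\psi'(w_k)\in V$ vanishes a.e. on $\{\nabla w=0,\ |w|<k\}$. Almost everywhere on this set, $\nabla f=\psi''(w_k)\nabla w_k=0$. Let $k\to\infty$. ∎

**Lemma 3.2.** *Let $u\in W$ and $y=S(u)$. Then $\nabla u=0$ a.e. on $Z$.*

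*Proof.* On $(0,T-h)$, set $z_h=(y(\cdot+h)-y)/h$ and $v_h=(u(\cdot+h)-u)/h$. Testing the equation for $z_h$ with $z_h$ gives
$$\tfrac12\tfrac d{dt}\|z_h\|^2+\alpha\|\nabla z_h\|^2\le C_\psi\|z_h\|^2+\|v_h\|_{V'}\|z_h\|_V.$$
We multiply by $t$, integrate, and use Young's inequality. This yields
$$\int_0^{T-h}t\|\nabla z_h\|^2\,dt\le C\big(\|\partial_ty\|_{L^2(Q)}^2+\|\partial_tu\|_{L^2(V')}^2\big).$$
Hence $y\in H^1(s,T;V)$ for every $s>0$. For a.e. $x$, the function $\nabla y(\cdot,x)$ then lies in $H^1(s,T)^d$ and has the derivative $\nabla\partial_ty(\cdot,x)$. So $\nabla\partial_ty=0$ a.e. on $Z$.

For a.e. $t$ we also have $\mathcal E'(y(t))=u(t)-\partial_ty(t)\in V$. Lemma 3.1 gives $\nabla u=\nabla\partial_ty=0$ a.e. on $Z$. ∎

A control $u$ is *Clarke stationary* if
$$j^\circ(u;v):=\limsup_{w\to u,\ s\downarrow0}\frac{j(w+sv)-j(w)}s\ge0\qquad\text{for all }v\in L^2(Q).$$
Every local minimizer has this property. It is the weakest of the usual stationarity notions for a locally Lipschitz functional. Here it is equivalent to the strongest one.

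**Theorem 3.3.** *Let Assumptions 1.1.a and b hold, let $u\in L^2(Q)$, and let $y=S(u)$. The following statements are equivalent.*

(i) *$u$ is Clarke stationary.*

(ii) *The adjoint state satisfies $\lambda u+p=0$.*

(iii) *The system (1.3) has a solution $p\in W$.*

(iv) *$j$ is strictly differentiable at $u$, and $\nabla j(u)=0$.*

*In particular, (i)–(iv) hold at every local minimizer of (1.1)–(1.2).*

*Proof.* If (ii) holds, then $u\in W$, and Lemma 3.2 gives (iii). If (iii) holds, then $p$ is the adjoint state by uniqueness, and Theorem 2.3.1 gives (iv). Clearly (iv) implies (i). It remains to assume (i) and to show that $\bar p:=-\lambda u$ is the adjoint state.

*Step 1: regularity of $\bar p$.* Let $K$ be the set of weak limits in $W$ of averaged adjoints $\tilde p_n$ that belong to sequences $u_n^1,u_n^2\to u$. By (2.1), (2.6) and Lemmas 2.1 and 2.2, every such sequence satisfies $\limsup\|\tilde p_n\|_W\le R$, with $R$ independent of the sequence. Thus $K$ is nonempty and bounded in $W$, and $\mu(T)=g$ for all $\mu\in K$. The closed convex hull $\overline{\rm co}\,K$ is weakly compact in $W$, hence closed in $L^2(Q)$.

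Given $v\in L^2(Q)$, apply (2.8) along a sequence that realizes $j^\circ(u;v)$. We obtain $\mu\in K$ with
$$\langle\mu-\bar p,v\rangle_Q=j^\circ(u;v)\ge0.$$
So no $v$ strictly separates $\bar p$ from $\overline{\rm co}\,K$, and therefore $\bar p\in\overline{\rm co}\,K$. In particular $\bar p\in W$ and $\bar p(T)=g$. Lemma 3.2 now gives $\nabla\bar p=0$ a.e. on $Z$.

*Step 2: the adjoint equation.* We must show that $\rho:=L^*\bar p\in L^2(V')$ vanishes. Let $\mu\in K$, with corresponding sequences $\tilde p_n$ and $L_n$, and put $r_n=\tilde p_n-\bar p$. Since $\nabla\bar p=0$ on $Z$, Lemma 2.2 yields
$$L_n^*r_n=-L_n^*\bar p\to-\rho\quad\text{in }L^2(V').$$
Note that this limit does not depend on $\mu$. Also, $r_n(T)\to0$ in $H$. With $\kappa=C_\psi+\alpha$, integration by parts gives
$$\langle L_n^*r_n,e^{2\kappa t}r_n\rangle_Q\ge\alpha\|r_n\|_{L^2(V)}^2-\tfrac12e^{2\kappa T}\|r_n(T)\|^2.$$
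Since $r_n\rightharpoonup\mu-\bar p$, it follows that
$$\Lambda(\mu):=-\langle\rho,e^{2\kappa t}(\mu-\bar p)\rangle_Q\ge\alpha\limsup_n\|r_n\|_{L^2(V)}^2.$$

Now fix $\varphi\in C_c^\infty(0,T;V)$. By (2.7),
$$|\langle\rho,\varphi\rangle_Q|=\lim_n|\langle L_n\varphi,r_n\rangle_Q|\le C_\varphi\limsup_n\|r_n\|_{L^2(V)}.$$
The constant $C_\varphi$ is independent of $\mu$, because $M_n\le\beta I$ and $b_n\to b$. Hence
$$\alpha|\langle\rho,\varphi\rangle_Q|^2\le C_\varphi^2\,\Lambda(\mu)\qquad\text{for all }\mu\in K.$$
The functional $\Lambda$ is affine and continuous on $W$, so this inequality extends to $\overline{\rm co}\,K$. At $\mu=\bar p$ its right-hand side is zero. Since $\varphi$ was arbitrary, $\rho=0$. ∎

We call these controls *stationary*. By (i), the notion does not depend on the choice of $A''(0)$. Remark 2.5 shows that the differentiability in (iv) extends neither to all controls nor from $j$ to $S$.

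The proof of Lemma 3.2 needs continuous time. For $\tau>0$ we use symmetry instead.

**Theorem 3.4.** *Let $\tau>0$, let $A$ be even and 2-homogeneous, and let $u$ be a local minimizer of $j_\tau$. Then $j_\tau$ is strictly differentiable at $u$, $\lambda u+p=0$, and $\nabla p\in\mathcal N$ a.e. on $Z$.*

*If moreover $\mathcal N=\{0\}$ and $\nabla y_0\ne0$ a.e., then $|Z|=0$, and $S_\tau$ is strictly differentiable at $u$ as well.*

*Proof.* Since $A'$ is odd, so is $j_\tau'(u;\cdot)$, by (2.9). Being nonnegative, it vanishes. Theorems 2.4.1 and 2.3.1 give the first statement.

In particular $u_i\in V$, so $\mathcal E'(y_i)=u_i-(y_i-y_{i-1})/\tau_i\in V$. By Lemma 3.1,
$$\nabla y_{i-1}=-\tau_i\nabla u_i\in\mathcal N\qquad\text{a.e. on }\{\nabla y_i=0\}.$$
If $\mathcal N=\{0\}$, then $\{\nabla y_i=0\}\subset\{\nabla y_{i-1}=0\}$ up to null sets. Induction and Theorem 2.3.2 conclude the proof. ∎

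**Remark 3.5.** Evenness cannot be dropped from Theorem 3.4. Take $\Omega=(0,\pi)$, $N=T=\lambda=1$, $\psi=0$, $A'(\xi)=2\xi+|\xi|$, $y_0=\cos x$ and $y_\Omega=-3\cos x$. The state $y$ of the control $-y_0+v$ solves $y-(A'(y'))'=v$. Testing with $\cos x$ gives
$$j_\tau(-y_0+v)-j_\tau(-y_0)=\tfrac12\|y\|^2+\tfrac12\|v\|^2+\int_0^\pi|y'|\sin x\,dx.$$
So $-y_0$ is the global minimizer. Since $y$ is positively homogeneous in $v$, we have $j_\tau'(-y_0;v)>0$ for every nonconstant $v$. Time discretization can thus create a kink at a minimizer, which Theorem 3.3 excludes in continuous time.

## 4 Convergence with respect to regularization and time step

Optimization algorithms return approximate stationary points rather than global minimizers. We show that their limits satisfy the full system (1.3), with no coupling between $\tau$ and $\delta$.

**Theorem 4.1.** *Let $\tau_n,\delta_n\ge0$ tend to zero, and let $u_n\in U_{\tau_n}$ be bounded in $L^2(Q)$. Let $y_n$ and $p_n$ be the states and adjoint states for $A_{\delta_n}$, and assume $\lambda u_n+p_n\to0$ in $L^2(Q)$. Then there is a stationary control $u$ of (1.1)–(1.2), with state $y$ and adjoint state $p$, such that along a subsequence*
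$$u_n\to u\ \text{ in }L^2(Q),\qquad y_n\to y\ \text{ in }L^\infty(V),\qquad p_n\to p\ \text{ in }L^2(V).$$
*If $\lambda u_n+p_n=0$ for all $n$, then also $u_n\to u$ in $L^2(V)$.*

*Proof.* We pass to subsequences without relabeling. Write $M_n=A_{\delta_n}''(\nabla y_n)$, $b_n=\psi''(y_n)$ and $g_n=y_n(T)-y_\Omega$. By Lemma 2.1 and (2.6), $p_n$ is bounded in $X$.

*Step 1: compactness.* Test the adjoint equation with $\max\{-1,\min\{kp_n,1\}\}$. The gradient term is nonnegative. The truncation has a convex primitive lying between $0$ and $|\cdot|$, so the time derivative term is at least $-\|g_n\|_{L^1(\Omega)}$. Letting $k\to\infty$ gives
$$\int_Qb_n|p_n|\le\|g_n\|_{L^1(\Omega)}.$$
Since $|b_n|\le b_n+2C_\psi$, the products $b_np_n$ are bounded in $L^1(Q)$. As $H^d(\Omega)\hookrightarrow V\cap L^\infty(\Omega)$, the functions $\partial_{\tau_n}^+p_n$ are bounded in $L^1(H^d(\Omega)')$. Therefore
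$$\|p_n(\cdot+h)-p_n\|_{L^1(0,T-h;H^d(\Omega)')}\le Ch.$$
A bounded sequence in $L^1(V)$ with this property is relatively compact in $L^1(H)$ [14, Theorem 5]. Using the bound in $X$, we get $p_n\to\bar p$ strongly in $L^2(Q)$ and weakly in $L^2(V)$. Hence $u_n\to u:=-\bar p/\lambda$. Lemma 2.1 gives $y_n\to y=S(u)$ uniformly in $V$.

*Step 2: regularity of the limit.* Now $b_n\to b$ in $L^\infty(L^q(\Omega))$, so $\partial_{\tau_n}^+p_n$ is bounded in $L^2(V')$. The interpolants $\hat p_n(t)=g_n-\int_t^T\partial_{\tau_n}^+p_n$ satisfy $\|\hat p_n-p_n\|_{L^2(V')}\le C\tau_n$. Thus $\hat p_n\rightharpoonup\bar p$ in $H^1(V')$. It follows that $\bar p\in W$, $\bar p(T)=g$, and $\hat p_n(0)\rightharpoonup\bar p(0)$ in $H$. Lemma 3.2 gives $\nabla\bar p=0$ on $Z$. By Lemma 2.2, $M_n\nabla\bar p\to M\nabla\bar p$ in $L^2(Q)^d$.

*Step 3: strong convergence.* Testing the adjoint equation with $r_n=p_n-\bar p$ gives
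$$\alpha\|\nabla r_n\|_{L^2(Q)}^2\le\langle\partial_{\tau_n}^+p_n,r_n\rangle_Q+C_\psi\|r_n\|_{L^2(Q)}^2-\int_Q\big(M_n\nabla\bar p\cdot\nabla r_n+b_n\bar p\,r_n\big).$$
The last two terms tend to zero. For the first one we have
$$\langle\partial_{\tau_n}^+p_n,p_n\rangle_Q\le\tfrac12\|g_n\|^2-\tfrac12\|\hat p_n(0)\|^2,\qquad\langle\partial_{\tau_n}^+p_n,\bar p\rangle_Q\to\tfrac12\|g\|^2-\tfrac12\|\bar p(0)\|^2.$$
So its upper limit is nonpositive, and $p_n\to\bar p$ in $L^2(V)$. Then $M_n\nabla p_n\to M\nabla\bar p$, and hence $L^*\bar p=0$. This is statement (ii) of Theorem 3.3. ∎

We finish this section with the optimal values $j^*=\min j$ and $j^*_{\tau,\delta}=\min j_{\tau,\delta}$. The minima exist by the direct method, as in [2].

**Theorem 4.2.** *Let $A_\delta\in C^2(\mathbb R^d)$ and $\eta(\delta)>0$ for $\delta>0$. Then, as $\tau,\delta\downarrow0$,*
$$j_{\tau,\delta}^*-j^*=O(\sqrt\tau)+O(\eta(\delta)).$$

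1. *If $(A_\delta'-A')/\eta(\delta)\to0$ locally uniformly on $\mathbb R^d\setminus\{0\}$, the second term is $o(\eta(\delta))$.*
2. *If the partitions are equidistant and $\mathcal E'(y_0)\in H$, the first term is $O(\tau)$.*

*Proof.* Let $\bar u$ minimize $j$, let $u_{\tau,\delta}$ minimize $j_{\tau,\delta}$, and let $\Pi_\tau$ be the orthogonal projection onto $U_\tau$. By Theorem 3.3, $\bar u\in W$, so $\|\bar u-\Pi_\tau\bar u\|_{L^2(V')}\le C\tau$. Since $\Pi_\tau$ does not increase the $L^2(Q)$ norm, (2.4) gives $j(\Pi_\tau\bar u)\le j^*+C\tau$. Hence
$$(j_{\tau,\delta}-j)(u_{\tau,\delta})\le j_{\tau,\delta}^*-j^*\le(j_{\tau,\delta}-j)(\Pi_\tau\bar u)+C\tau.$$

We estimate $j_{\tau,\delta}-j_\tau$ and $j_\tau-j$ separately at these two controls. For each estimate it suffices to argue along a subsequence of an arbitrary sequence $(\tau_n,\delta_n)\to0$. Let $v_n$ denote either of the two controls.

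The controls $u_{\tau,\delta}$ are bounded, by comparison with the zero control, and they satisfy $\lambda u_{\tau,\delta}+p_{\tau,\delta}=0$ by Theorem 2.3. So by Theorem 4.1 we may assume in both cases that $v_n$ converges to a stationary control $u$. By Lemma 2.1, the functions $y_n=S_{\tau_n,\delta_n}(v_n)$, $w_n=S_{\tau_n}(v_n)$, $\hat w_n$ and $S(v_n)$ all converge to $y=S(u)$ uniformly in $V$. All scalar secant coefficients below are therefore bounded in $L^\infty(L^q(\Omega))$.

*The regularization error.* Let $L_n$ have the secant coefficients of $w_n,y_n$ for $A_{\delta_n}$. Then $z_n=(y_n-w_n)/\eta(\delta_n)$ solves
$$L_nz_n=\operatorname{div}F_n,\qquad F_n=\frac{(A_{\delta_n}'-A')(\nabla w_n)}{\eta(\delta_n)},\qquad|F_n|\le1.$$
So $z_n$ is bounded in $X$, and
$$\frac{(j_{\tau_n,\delta_n}-j_{\tau_n})(v_n)}{\eta(\delta_n)}=\big(\tfrac12(y_n+w_n)(T)-y_\Omega,\,z_n(T)\big)\tag{4.1}$$
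is bounded.

Moreover, $\hat z_n$ is bounded in $H^1(V')$. Along a subsequence there is thus $z\in W_0$ such that $z_n\rightharpoonup z$ in $L^2(V)$, $\partial_{\tau_n}z_n\rightharpoonup\partial_tz$ in $L^2(V')$, and $z_n(T)\rightharpoonup z(T)$ in $H$. Under the hypothesis of 1., $F_n\to0$ in measure on $Q\setminus Z$. On $Z$ we have $\nabla p=0$, by Theorem 3.3. Hence (2.7) and Lemma 2.2 give
$$(g,z(T))=\langle Lz,p\rangle_Q=\lim_n\langle L_nz_n,p\rangle_Q=-\lim_n\int_QF_n\cdot\nabla p=0.$$
So (4.1) tends to zero.

*The time discretization error.* The bound $O(\sqrt\tau)$ follows from (2.5). Now assume the hypothesis of 2. We drop the index $n$, so that subscripts denote time steps, and set $v_0=v_1$. Then
$$\|v\|_{L^\infty(H)}+\|\partial_\tau v\|_{L^2(V')}\le C.$$
For $\Pi_\tau\bar u$ this follows from $\bar u\in W$, and for $u_{\tau,\delta}$ from the adjoint equation.

Subtract consecutive state equations. We find that $\partial_\tau w$ solves a discrete linear equation with the secant coefficients of $w_{i-1},w_i$, right-hand side $\partial_\tau v$, and initial value $v_1-\mathcal E'(y_0)\in H$. By (2.6), $\|\partial_\tau w\|_{L^2(V)}\le C$, and so $\|\hat w-w\|_{L^2(V)}\le C\tau$. In
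$$\partial_t\hat w+\mathcal E'(\hat w)=v+\big(\mathcal E'(\hat w)-\mathcal E'(w)\big),$$
the last term is therefore $O(\tau)$ in $L^2(V')$. Applying (2.6) to $\hat w-S(v)$ gives $\|w(T)-S(v)(T)\|\le C\tau$. Hence $|(j_\tau-j)(v)|\le C\tau$. ∎

## 5 Application to a class of anisotropies

Finally we consider the anisotropies of Barrett, Garcke and Nürnberg [1],
$$A=\tfrac12\gamma^2,\qquad\gamma=\sum_{l=1}^m\gamma_l,\qquad\gamma_l(\xi)=(\xi^TG_l\xi)^{1/2},$$
with symmetric positive definite matrices $G_l$. The regularization $A_\delta$ of [3] replaces $\gamma_l$ by $(\gamma_l^2+\delta)^{1/2}$. We subtract its value at the origin, which does not change the equations.

By [3, Lemma 4.1], Assumption 1.1.a holds uniformly in $\delta\ge0$, and $|A_\delta'-A'|\le C\sqrt\delta$. Away from $\xi=0$, the derivatives $A'_\delta$ and $A''_\delta$ are smooth in $(\xi,\delta)$ up to $\delta=0$. So $A_\delta'-A'$ and $A_\delta''-A''$ are $O(\delta)$ on compact subsets of $\mathbb R^d\setminus\{0\}$. Hence Assumption 1.1.c and the hypothesis of Theorem 4.2.1 hold with $\eta(\delta)=C\sqrt\delta$.

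If all $G_l$ are proportional, then $A$ is quadratic. In every other case $\mathcal N$ is trivial.

**Lemma 5.1.** *If the $G_l$ are not all proportional, then $\mathcal N=\{0\}$.*

*Proof.* The hypothesis implies $d\ge2$. Suppose $0\ne\zeta\in\mathcal N$, and let $\xi\notin\mathbb R\zeta$. Since $\zeta^TA''\zeta$ is constant, $\gamma(\xi+s\zeta)^2$ is a positive quadratic polynomial in $s\in\mathbb R$. The same is true of each $\gamma_l(\xi+s\zeta)^2$. Let $\omega$ and $\omega_l$ be their roots in the open upper half plane. Then
$$\sum_{l=1}^m\gamma_l(\zeta)\,|s-\omega_l|=\gamma(\zeta)\,|s-\omega|\qquad\text{for all }s\in\mathbb R.$$

For distinct points $\omega$, the functions $|s-\omega|=((s-\omega)(s-\bar\omega))^{1/2}$ are linearly independent. Indeed, analytic continuation around one of these points changes the sign of that function alone. Since the coefficients $\gamma_l(\zeta)$ are positive, $\omega_l=\omega$ for all $l$.

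Setting $s=0$ in $\gamma_l(\xi+s\zeta)=\gamma_l(\zeta)|s-\omega|$ shows that $\gamma_l(\xi)/\gamma_l(\zeta)$ is independent of $l$. As $\xi$ ranges over a dense set, the $G_l$ are proportional, a contradiction. ∎

Combining Theorems 2.3, 2.4, 3.3, 3.4 and 4.2, we obtain the following.

**Corollary 5.2.** *Let the $G_l$ not all be proportional, and let $\tau\ge0$.*

1. *The unregularized functional $j_\tau$ is Fréchet differentiable at $u$ if and only if $\nabla p=0$ a.e. on $\{\nabla y=0\}$. The operator $S_\tau$ is Fréchet differentiable at $u$ if and only if this set has measure zero.*
2. *At every local minimizer, $j_\tau$ is strictly differentiable and $\lambda u+p=0$. If $\tau>0$ and $\nabla y_0\ne0$ a.e., then $S_\tau$ is strictly differentiable there too.*
3. *As $\tau,\delta\downarrow0$, we have $j^*_{\tau,\delta}-j^*=O(\sqrt\tau)+o(\sqrt\delta)$. For equidistant partitions and $\mathcal E'(y_0)\in H$, the error is $O(\tau)+o(\sqrt\delta)$.*
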